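\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}

\title{A characterization of the achievable weighted regret bounds for online strongly convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret on an interval, discounted regret and polynomially weighted regret all weight the rounds by a log-concave sequence. For Lipschitz and strongly convex losses, we determine up to universal constants which guarantees can hold simultaneously for all such weightings. We give an explicit family of algorithms and show that every online algorithm is dominated, up to a constant factor and on all weightings at once, by a member of the family. In particular, if the effective horizon of a discount factor is only known up to a ratio $\rho$, then the minimax discounted regret is of order $\log \rho$ when it is measured at every round after a burn-in, and of order $\log\log\rho$ when it is measured at one prescribed round.
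\end{abstract}

\section{Introduction}

We study online optimization over a closed convex set $K\subset\mathbb{R}^d$ during $T$ rounds. At round $t$, an algorithm picks $x_t\in K$ as a deterministic function of the past losses, and the loss $f_t$ is then revealed. Our assumptions are the following:
\begin{itemize}
\item[(a)] at every $x\in K$, the loss $f_t$ has a subgradient $g$ with $\|g\|\leqslant G$ and $f_t(u)\geqslant f_t(x)+g^\top(u-x)+\frac{\mu}{2}\|u-x\|^2$ for all $u\in K$,
\item[(b)] the constants $G$ and $\mu$ are known,
\item[(c)] for the lower bounds only, $K$ is the centered Euclidean ball of radius $G/(2\mu)$, in any dimension $d\geqslant 1$.
\end{itemize}
We rescale so that $G=\mu=1$; all regrets below are thus in units of $G^2/\mu$. By (a), the diameter of $K$ is then at most $2$, and $f_t(x)-f_t(u)\leqslant 1/2$ for all $x,u\in K$.

A \emph{window} is a sequence $w\in[0,1]^T$ with maximum $1$ whose support is an interval on which $\log w_t$ is concave. We set $w_t=0$ outside $\{1,\dots,T\}$. The worst-case regret of an algorithm $A$ on $w$ is
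\[
R_A(w)=\sup_{f_1,\dots,f_T}\ \sup_{u\in K}\ \sum_{t=1}^T w_t\big[f_t(x_t)-f_t(u)\big].
\]
The algorithm is not told $w$. Our goal is to describe all the bounds on the function $w\mapsto R_A(w)$ that a single algorithm can satisfy.

With $W_t=w_1+\dots+w_t$ and the convention $0/0=0$, we attach to a window the quantities
\[
L(w)=W_T,\qquad k(w)=\lfloor\log_2 L(w)\rfloor,\qquad I(w)=\{t: w_t\geqslant 1/2\},\qquad V(w)=\sum_{t=1}^T\frac{w_t^2}{W_t}.
\]
We call $L$ the \emph{length}, $k$ the \emph{scale} and the interval $I$ the \emph{core}, and we omit the argument $w$ when it is clear. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

\section{Motivating examples}\label{sec:examples}

If $w$ is the indicator of an interval of $n$ rounds, then $R_A(w)$ is the interval regret of~\cite{hazan2009,daniely2015}, and $\log(n+1)\leqslant V\leqslant 1+\log n$. If $w$ is a \emph{ramp}, with values $1/n,2/n,\dots,1$ on $n$ consecutive rounds, then $V\leqslant 2$.

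Our main example is discounting. For $\lambda\in[0,1)$, the discounted regret at round $t$ corresponds to the window $w^{t,H}_s=\lambda^{t-s}$ for $s\leqslant t$, where $H=1/(1-\lambda)$ is the effective horizon. We have
\begin{equation}\label{eq:disc}
\frac{w_s}{W_s}=\frac{1}{1+\lambda+\dots+\lambda^{s-1}}\leqslant \frac1H+\frac1s,
\qquad\quad
\sum_{s=1}^t\frac{\lambda^{t-s}}{s}\leqslant 1+e^{-t/(2H)}(1+\log t),
\end{equation}
where the second bound follows by splitting the sum at $t/2$. After a burn-in $t\geqslant H^2$, we therefore have $V\lesssim 1$ and $H/2\leqslant L\leqslant H$. As we recall below, a known discount factor then allows constant regret. The case of an unknown discount factor is studied in~\cite{yang2025,yang2026}. Section~\ref{sec:consequences} determines its price for strongly convex losses.

\section{Regret analysis}

Let $\varphi$ be $\sigma$-strongly convex, let $g$ be a subgradient at $z\in K$ with $\|g\|\leqslant B$, and let $z^+=\Pi_K(z-\gamma g)$, where $\Pi_K$ is the projection on $K$. Expanding $\|z-\gamma g-u\|^2\geqslant\|z^+-u\|^2$ gives the usual inequality (see, e.g.,~\cite{lacoste2012})
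\begin{equation}\label{eq:step}
\varphi(z)-\varphi(u)\leqslant\frac{\gamma B^2}{2}+\frac{\gamma^{-1}-\sigma}{2}\|z-u\|^2-\frac{\gamma^{-1}}{2}\|z^+-u\|^2\qquad\text{for all }u\in K.
\end{equation}

Given a window, we fix a round $m$ with $w_m=1$. We set $\nu_b=w_b-w_{b-1}$ for $b\leqslant m$ and $\kappa_t=w_t-w_{t+1}$ for $t\geqslant m$. Both are probability distributions, and
\begin{equation}\label{eq:mixture}
w_s=\sum_{b\leqslant m}\sum_{t\geqslant m}\nu_b\,\kappa_t\,\mathbf{1}\{b\leqslant s\leqslant t\}.
\end{equation}
Sums weighted by $\nu_b$ always range over the $b\leqslant m$ with $\nu_b>0$. With $S=\sum_{t\in I}w_t$, we show in Appendix~\ref{app:windows} that
\begin{gather}
\nu_b\leqslant \frac{w_b^2}{W_b},\qquad V\geqslant 1,\qquad \frac L3\leqslant S\leqslant |I|\leqslant 2L,\label{eq:facts1}\\
\sum_b\nu_b\,(m-b)\leqslant L,\qquad\quad \sum_b\nu_b\log\frac{2L}{W_b}\leqslant 6V.\label{eq:facts2}
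\end{gather}

\subsection{Classical analysis}\label{sec:classical}

If $w$ is known, we can run the projected subgradient method on its support with $\gamma_t=w_t/W_t$. After multiplication by $w_t$, the distance terms in~\eqref{eq:step} have coefficients $W_{t-1}/2$ and $W_t/2$. They cancel in the sum, and we get $R_A(w)\leqslant V(w)/2$.

If $w$ is unknown, we can use an algorithm with small regret on all intervals, since~\eqref{eq:mixture} implies
\begin{equation}\label{eq:reduction}
R_A(w)\leqslant\sum_{b,t}\nu_b\,\kappa_t\,R_A(\mathbf{1}_{[b,t]}).
\end{equation}
With the method of~\cite{hazan2009}, analyzed for strongly convex losses in~\cite{zhang2018}, this gives $O(\log T)$ on every window. Better interval bounds cannot remove the logarithm. Indeed, every algorithm has regret $\gtrsim\log(n+1)$ on every interval of $n$ rounds (see~\eqref{eq:lowV} below). For $w^{t,H}$ with $t\geqslant H^2$, at least half of the weight in~\eqref{eq:reduction} is on intervals of length at least $H/2$, so that the right-hand side is $\gtrsim\log H$.

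\subsection{New analysis}\label{sec:new}

\paragraph{The algorithm.} Scales range over $\{0,\dots,\lfloor\log_2T\rfloor\}$. The algorithm has one parameter $a_{t,j}\geqslant0$ for each round $t$ and scale $j$, and we write $a_t=\sum_j a_{t,j}$. It maintains copies of the subgradient method, each with a position $z\in K$ and a mass, and the masses sum to one. Initially there is a single copy, which has an arbitrary position and never moves. Round $t$ goes as follows.
\begin{enumerate}
\item Play the mass-weighted average $x_t$ of the positions.
\item For each $j$, create a copy $(t,j)$ with position $x_t$ and mass $a_{t,j}$. Divide all masses by $1+a_t$.
\item Get a subgradient $g_t$ of $f_t$ at $x_t$ as in (a), and let $\ell_t(z)=g_t^\top(z-x_t)+\frac14\|z-x_t\|^2$.
\item Multiply the mass of each copy by $1+\frac14g_t^\top(x_t-z)$, where $z$ is its position.
\item Move each copy $(b,j)$ by one projected gradient step on $\ell_t$, with step size $2/(2^j+t-b+1)$.
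\end{enumerate}
Step 2 leaves the average position equal to $x_t$, so step 4 preserves the total mass. Its factors lie in $[1/2,3/2]$. The copy $(b,j)$ starts from the current point $x_b$ and behaves as if it had already seen $2^j$ rounds.

\paragraph{A single copy.} The function $\ell_s$ is $\frac12$-strongly convex and its gradient has norm at most $2$ on $K$. Let $z_s$ be the position of copy $(b,j)$ during round $s$. Summing~\eqref{eq:step} gives
\begin{equation}\label{eq:copy}
\sum_{s=b}^t\big[\ell_s(z_s)-\ell_s(u)\big]\leqslant\frac{2^j}{4}\|x_b-u\|^2+4\log\Big(1+\frac{t-b+1}{2^j}\Big).
\end{equation}
Since $\log(1+y)\geqslant y-y^2$ for $|y|\leqslant1/2$, the logarithm of the factor in step 4 is at least $-\ell_s(z_s)/4$. If $a_{b,j}>0$ and $p_t(b,j)$ is the mass of the copy at the end of round $t$, we thus have
\begin{equation}\label{eq:mass}
-\sum_{s=b}^t\ell_s(z_s)\leqslant4\log\frac{p_t(b,j)}{a_{b,j}}+4\sum_{s=b}^ta_s.
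\end{equation}

\paragraph{Summing with weights.} The surrogate uses only half of the curvature, so that by (a),
\begin{equation}\label{eq:surrogate}
\sum_sw_s\big[f_s(x_s)-f_s(u)\big]\leqslant-\sum_sw_s\,\ell_s(u)-\frac14\sum_sw_s\|x_s-u\|^2.
\end{equation}
For each $b$, let $j(b)$ be the largest integer $j$ with $2^j\leqslant\max\{1,W_b\}$. Then
\[
0\leqslant j(b)\leqslant k,\qquad 2^{j(b)}\geqslant W_b/2,\qquad 2^{j(b)}\nu_b\leqslant w_b,
\]
where the last bound follows from $\nu_b\leqslant w_b$ and $\nu_bW_b\leqslant w_b^2\leqslant w_b$.

We add~\eqref{eq:copy} and~\eqref{eq:mass} for the copy $(b,j(b))$, multiply by $\nu_b\kappa_t$, and sum over $b$ and $t$. By~\eqref{eq:mixture}, the left-hand side becomes $-\sum_sw_s\ell_s(u)$. The initial distances contribute
\[
\frac14\sum_b2^{j(b)}\nu_b\|x_b-u\|^2\leqslant\frac14\sum_sw_s\|x_s-u\|^2,
\]
which is cancelled by the last term of~\eqref{eq:surrogate}. The masses sum to one, so Jensen's inequality gives $\sum_b\nu_b\log\big(p_t(b,j(b))/\nu_b\big)\leqslant0$ for each $t$. Finally, we use the concavity of the logarithm together with $\sum_t\kappa_t(t-b+1)=m-b+\sum_{s\geqslant m}w_s\leqslant m-b+L$. We obtain
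\begin{equation}\label{eq:master}
\frac14R_A(w)\leqslant\sum_b\nu_b\log\frac{\nu_b}{a_{b,j(b)}}+\sum_b\nu_b\log\Big(1+\frac{m-b+L}{2^{j(b)}}\Big)+\sum_sw_sa_s.
\end{equation}

\paragraph{Choosing the masses.} Let $q=(q_{t,i})$ be any nonnegative array indexed by rounds $t$ and scales $i$. We write
\[
q_t=\sum_iq_{t,i},\qquad\langle w,q\rangle=\sum_tw_tq_t,\qquad\pi_q(w)=\sum_{t\in I(w)}q_{t,k(w)}.
\]
Let $Q(b,t)$ be the sum of the $q_s$ over the rounds $s$ between $b$ and $t$, in either order and with both ends included. We denote by $A_q$ the algorithm with
\[
a_{b,j}=\sum_{t=1}^T\sum_{i\geqslant j}q_{t,i}\;2^{j-2i}\exp\Big(-\frac{|t-b|}{2^i}-Q(b,t)\Big).
\]
We now bound the three sums in~\eqref{eq:master}, assuming that $\pi_q(w)>0$.

For the first sum, we keep in $a_{b,j(b)}$ only the terms with $i=k$ and $t\in I$. As $m\in I$, these satisfy
\[
|t-b|\leqslant m-b+2L,\qquad Q(b,t)\leqslant Q(b,m)+\sum_{s\in I}q_s\leqslant Q(b,m)+2\langle w,q\rangle.
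\]
Moreover, $2^k\geqslant L/2$, and both $2^k\nu_b$ and $2^{k-j(b)}$ are at most $2L/W_b$. Hence
\[
\log\frac{\nu_b}{a_{b,j(b)}}\leqslant\log\frac1{\pi_q(w)}+2\log\frac{2L}{W_b}+\frac{2(m-b)}{L}+4+Q(b,m)+2\langle w,q\rangle.
\]
We have $\sum_b\nu_bQ(b,m)=\sum_{s\leqslant m}w_sq_s$. By~\eqref{eq:facts2}, the first sum is thus at most $\log(1/\pi_q(w))+12V+6+3\langle w,q\rangle$.

For the second sum, $W_b/2\leqslant2^{j(b)}\leqslant L$ implies
\[
1+\frac{m-b+L}{2^{j(b)}}\leqslant\frac{2L}{W_b}\Big(2+\frac{m-b}{L}\Big).
\]
By~\eqref{eq:facts2} and Jensen's inequality, this sum is at most $6V+\log3\leqslant6V+2$.

For the third sum, we first consider an interval $J=[r,r']$. Since $\sum_{j\leqslant i}2^{j-i}\leqslant2$ and $\sum_{b\in\mathbb{Z}}2^{-i}e^{-|t-b|/2^i}\leqslant3$, we have
\[
\sum_{b\in J}a_b\leqslant6\sum_{t\in J}q_t+6\sum_{t>r'}q_te^{-Q(r'+1,t)}+6\sum_{t<r}q_te^{-Q(t,r-1)}\leqslant6\sum_{t\in J}q_t+12,
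\]
because each of the two outer sums is a lower Riemann sum of $\int_0^\infty e^{-y}dy$. The sets $\{s:w_s>y\}$ are intervals. Integrating over $y\in[0,1]$ gives $\sum_sw_sa_s\leqslant6\langle w,q\rangle+12$.

Collecting the three bounds and using $V\geqslant1$, we find that for every window,
\begin{equation}\label{eq:upper}
R_{A_q}(w)\leqslant152\,V(w)+4\log\frac1{\pi_q(w)}+36\,\langle w,q\rangle.
\end{equation}

\subsection{Matching lower bound}\label{sec:lower}

We now assume (c), fix an arbitrary algorithm $A$, and recover the three terms of~\eqref{eq:upper} in turn. We use the losses $f_t(x)=\frac12\|x-y_te_1\|^2$ with $|y_t|\leqslant1/2$, where $e_1$ is the first basis vector. They satisfy (a). If $\xi_t$ is the first coordinate of $x_t$, then for any random sequence $(y_t)$ and any $v\in[-1/2,1/2]$, possibly depending on the sequence,
\begin{equation}\label{eq:random}
R_A(w)\geqslant\frac12\,\E\sum_tw_t\big[(\xi_t-y_t)^2-(v-y_t)^2\big].
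\end{equation}

\paragraph{The term $V(w)$.} Let $\gamma_t=w_t/W_t$, and define the weighted means by $\bar y_0=0$ and $\bar y_t=\bar y_{t-1}+\gamma_t(y_t-\bar y_{t-1})$. The usual update formula for a weighted variance gives
\[
\sum_tw_t(\bar y_T-y_t)^2=\sum_tw_t(1-\gamma_t)(y_t-\bar y_{t-1})^2.
\]
Let $t_0$ be the first round with $W_{t_0}\geqslant1/2$. We set $y_t=\bar y_{t-1}\pm1/8$, with a fresh uniform sign, if $t\geqslant t_0$ and $|\bar y_{t-1}|\leqslant3/8$. Otherwise we set $y_t=\bar y_{t-1}$. By induction, $|y_t|\leqslant1/2$.

The sequence $(\bar y_t)$ is a martingale, and $\sum_{t\geqslant t_0}\gamma_t^2\leqslant1+\sum_{t>t_0}(W_{t-1}^{-1}-W_t^{-1})\leqslant3$. Thus $\E\bar y_t^2\leqslant3/64$ and $\Prob(|\bar y_t|>3/8)\leqslant1/3$. Since $y_t$ has conditional mean $\bar y_{t-1}$, we also have $\E(\xi_t-y_t)^2\geqslant\E(y_t-\bar y_{t-1})^2$. Taking $v=\bar y_T$ in~\eqref{eq:random} gives
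\begin{equation}\label{eq:lowV}
R_A(w)\geqslant\frac12\cdot\frac1{64}\cdot\frac23\sum_{t\geqslant t_0}\frac{w_t^2}{W_t}\geqslant\frac{V(w)}{384},
\end{equation}
where we used $\sum_{t<t_0}w_t^2/W_t\leqslant W_{t_0-1}\leqslant1/2\leqslant V/2$.

\paragraph{The term $\langle w,q\rangle$.} Under $\Prob_0$, let the $y_t$ be independent and uniform on $\{-1/2,1/2\}$. We associate with $A$ the array
\begin{equation}\label{eq:qdef}
q_{t,i}=2^{-i}\,\Prob_0\big(\xi_t^2\geqslant2^{-i}\big),
\end{equation}
which does not depend on the window. Summing a geometric series gives $q_t\leqslant2\,\E_0\xi_t^2$. With $v=0$ in~\eqref{eq:random}, we get
\begin{equation}\label{eq:lowtax}
R_A(w)\geqslant\frac12\sum_tw_t\,\E_0\xi_t^2\geqslant\frac14\langle w,q\rangle.
\end{equation}

\paragraph{The term $\log(1/\pi_q(w))$.} If $\pi_q(w)$ is small, then $A$ rarely moves away from zero on the core, and we show that it misses a shift of the mean there. Let $\Lambda=\min\{L,\log_+(1/\pi_q(w))\}$, where $\log_+=\max\{\log,0\}$. Suppose first that $\Lambda\geqslant480^2$, and set $h=\sqrt{\Lambda/(200L)}\leqslant1/2$.

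Under $\Prob_1$, let the $y_t\in\{-1/2,1/2\}$ be independent, with mean $h$ for $t\in I$ and mean $0$ otherwise. Bounding each Kullback--Leibler divergence by the $\chi^2$-divergence gives
\[
\mathrm{KL}(\Prob_1\|\Prob_0)\leqslant4h^2|I|\leqslant8Lh^2=\Lambda/25.
\]
Draw an independent round $\tau\in I$ with probabilities $w_t/S$, and let $E=\{\xi_\tau^2\geqslant2^{-k}\}$. By~\eqref{eq:qdef} and~\eqref{eq:facts1}, we have $\Prob_0(E)\leqslant2^k\pi_q(w)/S\leqslant3e^{-\Lambda}$. The data-processing inequality implies $\mathrm{KL}(\Prob_1\|\Prob_0)\geqslant\Prob_1(E)\log(1/\Prob_0(E))-\log2$, and so
\[
\Prob_1(E)\leqslant\frac{\Lambda/25+\log2}{\Lambda-\log3}\leqslant\frac1{12}.
\]
Outside $E$, we have $\xi_\tau^2\leqslant2/L=400h^2/\Lambda\leqslant(h/24)^2$. Therefore $\E_1(\xi_\tau-h)^2\geqslant\frac{11}{12}\big(\frac{23}{24}\big)^2h^2\geqslant\frac56h^2$.

We apply~\eqref{eq:random} with $v=\theta h$, where $\theta=S/L\in[1/3,1]$. The variances of the $y_t$ cancel, and dropping the terms $w_t\E_1\xi_t^2$ for $t\notin I$ leaves
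\[
2R_A(w)\geqslant S\,\E_1(\xi_\tau-h)^2-S(1-\theta)^2h^2-(L-S)\theta^2h^2\geqslant Sh^2\Big(\frac56-(1-\theta)\Big)\geqslant\frac{Lh^2}{18}.
\]
This gives $R_A(w)\geqslant\Lambda/7200$. If instead $\Lambda<480^2$, then~\eqref{eq:lowV} and $V\geqslant1$ give $R_A(w)\geqslant1/384$. In both cases,
\begin{equation}\label{eq:lowentry}
R_A(w)\gtrsim\min\Big\{L(w),\ \log_+\frac1{\pi_q(w)}\Big\}.
\end{equation}

Every algorithm satisfies $R_A(w)\leqslant L(w)/2$. Combining this with~\eqref{eq:upper} on one side, and adding~\eqref{eq:lowV}, \eqref{eq:lowtax} and~\eqref{eq:lowentry} on the other, we have proved our main result.

\begin{theorem}\label{thm:main}
For a nonnegative array $q$ and a window $w$, let
\[
F_q(w)=\min\Big\{L(w),\ \ V(w)+\log_+\frac1{\pi_q(w)}+\langle w,q\rangle\Big\}.
\]
There is a universal constant $c>0$ such that the following hold for all $d$ and $T$.
\begin{itemize}
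\item[(i)] Under (a) and (b), for every array $q$, we have $R_{A_q}(w)\leqslant152\,F_q(w)$ for all windows $w$.
\item[(ii)] Under (a), (b) and (c), for every algorithm $A$ there is an array $q$ such that $R_A(w)\geqslant c\,F_q(w)$ for all windows $w$. In particular, $R_{A_q}(w)\lesssim R_A(w)$ for all windows $w$.
\end{itemize}
\end{theorem}

\section{Consequences}\label{sec:consequences}

To obtain upper bounds, we only need to exhibit an array. For lower bounds we use a counting argument. Consider windows $w^0,w^1,\dots,w^M$ such that the cores of $w^1,\dots,w^M$ lie in $I(w^0)$, and any two of $w^1,\dots,w^M$ have disjoint cores or different scales. Let $P=\max_{0\leqslant i\leqslant M}F_q(w^i)\geqslant1$. If $P$ is smaller than all the lengths $L(w^i)$, then
\[
Me^{-P}\leqslant\sum_{i=1}^M\pi_q(w^i)\leqslant\sum_{t\in I(w^0)}q_t\leqslant2\langle w^0,q\rangle\leqslant2P,
\]
so that $\log M\leqslant3P$. By Theorem~\ref{thm:main}(ii), every algorithm thus satisfies
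\begin{equation}\label{eq:count}
\max_{0\leqslant i\leqslant M}R_A(w^i)\gtrsim\min\Big\{\log M,\ \min_{0\leqslant i\leqslant M}L(w^i)\Big\}.
\end{equation}

In the next two paragraphs, the effective horizon $H$ is only known to lie in $[H_1,H_2]$, with $H_1\geqslant1$. We set $\rho=H_2/H_1$ and assume $T\geqslant2H_2^2$. In the lower bounds we may take $\rho$ larger than any fixed constant, since $R_A\gtrsim1$ always holds.

\paragraph{Unknown discount factor, at every round.} Take $q_{t,i}=2^i/H_2^2$ if $2^i\leqslant H_2$, and zero otherwise. Every window with $L\leqslant H_2$ has $\langle w,q\rangle\leqslant2$ and $\pi_q(w)\geqslant L^2/(6H_2^2)$. Its regret is therefore $\lesssim V+\log(H_2/L)$.

Conversely, let $w^0=w^{T,H_2}$, whose core has between $H_2/6$ and $2H_2$ rounds. For $H=\sqrt{H_1H_2}$ and $t\in I(w^0)$, the window $w^{t,H}$ has length at least $\sqrt\rho/2$, and its core consists of at most $2H$ rounds ending at $t$. We can thus fit $\lfloor\sqrt\rho/12\rfloor$ disjoint cores in $I(w^0)$ and apply~\eqref{eq:count}. Together, the two bounds give
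\begin{equation}\label{eq:alltimes}
\inf_A\ \sup_{H\in[H_1,H_2]}\ \max_{H_2^2\leqslant t\leqslant T}R_A(w^{t,H})\ \asymp\ 1+\log\rho.
\end{equation}

\paragraph{Unknown discount factor, at one round.} Let $k_2=\lfloor\log_2H_2\rfloor$. Take $q_{T,i}=(k_2-i+1)^{-2}$ for $i\leqslant k_2$, with all other entries zero. For $w=w^{T,H}$, we have $\langle w,q\rangle\leqslant2$ and $\pi_q(w)\geqslant(3+\log_2\rho)^{-2}$.

Conversely, consider the horizons $H=H_2/4^i$ for $0\leqslant i\leqslant\frac14\log_2\rho$. The windows $w^{T,H}$ have distinct scales, lengths at least $\sqrt\rho/2$, and cores inside that of $w^{T,H_2}$. With~\eqref{eq:count}, we obtain
\begin{equation}\label{eq:onetime}
\inf_A\ \sup_{H\in[H_1,H_2]}R_A(w^{T,H})\ \asymp\ 1+\log(1+\log\rho).
\end{equation}
Neither~\eqref{eq:alltimes} nor~\eqref{eq:onetime} depends on $T$. Appendix~\ref{app:cheap} attains both with $O(1+\log\rho)$ projected steps per round.

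\paragraph{All windows at once.} Take $q_{t,i}=2^i/(t+2^i)^2$, so that $q_t\leqslant4/t$. Let $m_+$ be the last round of the core. For $t\leqslant m_+$ we have $W_t\leqslant2tw_t$, and by~\eqref{eq:facts1} we have $\sum_{t>m_+}w_t\leqslant2S\leqslant2m_+$. Hence $\sum_tw_t/t\leqslant2V+2$ and $\langle w,q\rangle\leqslant16V$. Since $2^k\leqslant L\leqslant3m_+$, we also have $\pi_q(w)\geqslant L^2/(96m_+^2)$. Thus, for every window,
\begin{equation}\label{eq:anytime}
R_{A_q}(w)\lesssim V(w)+\log\Big(1+\frac{m_+}{L(w)}\Big).
\end{equation}
This single algorithm has regret $O(1+\log t)$ on every interval ending at $t$, and regret $O(1)$ on every ramp that covers a constant fraction of the past. The last term cannot be removed. Indeed, we can apply~\eqref{eq:count} to the ramp on all $T$ rounds and to $\lfloor T/(2n)\rfloor$ disjoint ramps on $n\leqslant T/4$ rounds inside its core. Any algorithm has regret $\gtrsim\min\{n,\log(T/n)\}$ on one of these windows, although they all have $V\leqslant2$.

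\section{Discussion}

\begin{itemize}
\item[--] The closest result that we know of is due to Adamskiy, Koolen, Chernov and Vovk~\cite{adamskiy2016}. For finitely many experts under the mix loss, they prove that the worst-case interval regrets of any algorithm are dominated by those of Fixed Share~\cite{herbster1998} with suitable switching rates. Their result is exact and concerns intervals. Theorem~\ref{thm:main} loses constants, but covers a continuous decision set and all log-concave weights, and its parameters are indexed by scale as well as by time. Upper bounds for general time weights in the experts setting appear in~\cite{cesabianchi2012}.

\item[--] Interval regret for curved losses was introduced by Hazan and Seshadhri~\cite{hazan2009}, and its computational trade-offs are studied in~\cite{gyorgy2012,zhang2018}. Guarantees on many time scales at once were obtained for experts by Kapralov and Panigrahy~\cite{kapralov2011}. Yang, Yang and Zhang adapt to an unknown discount factor for convex losses in~\cite{yang2025}. In~\cite{yang2026}, they derive such guarantees from interval regret, including for curved losses. As explained in Section~\ref{sec:classical}, the reduction~\eqref{eq:reduction} cannot go below $\log H$, even with optimal interval bounds. It therefore gives neither~\eqref{eq:alltimes} nor~\eqref{eq:onetime}, which to our knowledge are new.

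\item[--] Several ingredients of Section~\ref{sec:new} are known. Multiplying~\eqref{eq:step} by a growing weight so that strong convexity absorbs the growth is the argument of Lacoste-Julien, Schmidt and Bach~\cite{lacoste2012} for linear weights. Creating copies at every round comes from~\cite{hazan2009}, the update in step 4 is Prod~\cite{cesabianchi2007}, and quadratic surrogates centered at the played point are used in~\cite{vanerven2016,wang2019}. Hazan and Kale~\cite{hazan2011} also use strong convexity to pay for a warm start. Here a warm start is made at every round and every scale, and the analysis spreads over them according to the increments of the window.

\item[--] The bound~\eqref{eq:lowV} is a weighted form of the lower bounds for quadratic losses in~\cite{takimoto2000,abernethy2008}. The change of measure behind~\eqref{eq:lowentry} is of the type used for the price of adaptation in pointwise estimation~\cite{lepski1990,brown1996}. The array~\eqref{eq:qdef} is what allows these arguments to hold for all windows together.

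\item[--] Our constants are large and we have not tried to optimize them. The general algorithm queries one subgradient per round, but makes $O(t\log T)$ projected steps at round $t$. Log-concavity is used in both directions of Theorem~\ref{thm:main}. Is there a similar description for arbitrary weights, or for exp-concave losses?
\end{itemize}

\appendix

\section{Properties of windows}\label{app:windows}

We prove~\eqref{eq:facts1} and~\eqref{eq:facts2}. Let $b\leqslant m$ with $w_b>0$, and let $r=w_{b-1}/w_b\leqslant1$. Log-concavity gives $w_{b-i}\leqslant r^iw_b$ for $i\geqslant1$, so that $(1-r)W_b\leqslant w_b$. Hence $\nu_b=(1-r)w_b\leqslant w_b^2/W_b$. Summing over $b\leqslant m$ gives $V\geqslant1$.

Write $I=[m_-,m_+]$ and $n=m_+-m+1$. Since $w_m=1$ and $w_{m+n}<1/2$, log-concavity gives $w_{m+i}\leqslant2^{-i/n}$ for $i\geqslant n$. Grouping these terms in blocks of $n$, we get $\sum_{t>m_+}w_t\leqslant n$. In the same way, $\sum_{t<m_-}w_t\leqslant m-m_-+1$. Therefore $L-S\leqslant|I|+1$. On the other hand, $S\geqslant1+(|I|-1)/2=(|I|+1)/2$. This shows $L\leqslant3S$ and $S\leqslant|I|\leqslant2S\leqslant2L$, and proves~\eqref{eq:facts1}.

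Exchanging sums gives $\sum_b\nu_b(m-b)=\sum_{s<m}w_s\leqslant L$. For the last bound, we use $L\leqslant3S\leqslant3W_{m_+}$ and $\log(W_s/W_{s-1})\leqslant w_s/W_{s-1}$ to get
\[
\sum_b\nu_b\log\frac{2L}{W_b}\leqslant\log6+\sum_b\nu_b\sum_{s=b+1}^{m_+}\frac{w_s}{W_{s-1}}=\log6+\sum_{s\leqslant m_+:\ W_{s-1}>0}w_{\min\{s-1,m\}}\frac{w_s}{W_{s-1}}.
\]
For $s\leqslant m$, we have $w_{s-1}W_s=w_{s-1}W_{s-1}+w_{s-1}w_s\leqslant2w_sW_{s-1}$, so the summand is at most $2w_s^2/W_s$. For $m<s\leqslant m_+$, we have $W_s\leqslant2W_{s-1}$ and $1\leqslant2w_s$, so the summand is at most $4w_s^2/W_s$. The total is at most $\log6+4V\leqslant6V$.

\section{A cheaper method for discounted regret}\label{app:cheap}

For the windows in~\eqref{eq:alltimes} and~\eqref{eq:onetime}, all the copies of a given scale can share one position, so that only their total mass has to be stored. We keep the $O(1+\log\rho)$ scales $j\geqslant0$ with $H_1/4\leqslant2^j\leqslant H_2$. The position $z^j_s$ starts anywhere in $K$ and follows projected gradient steps on $\ell_s$ with step size $2/n^j_s$, where
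\[
n^j_1=1,\qquad n^j_s=1+(1-2^{-j})\,n^j_{s-1}.
\]
At round $s$, we first add the mass $a_{s,j}$ at $z^j_s$ for each $j$ and divide all masses by $1+a_s$. We then play the average position and apply steps 3 and 4. Inequalities~\eqref{eq:mass} and~\eqref{eq:surrogate} are unchanged.

Let $w=w^{t,H}$ with $t\geqslant H^2$, so that $m=t$. Its scale $k$ satisfies $H/4\leqslant2^k\leqslant H$. Thus $1-2^{-k}\leqslant\lambda$, and $w_s(n^k_s-1)\leqslant w_{s-1}n^k_{s-1}$ for $2\leqslant s\leqslant t$. We multiply~\eqref{eq:step} by $w_s$ and sum. The distance terms have a nonpositive total, and~\eqref{eq:disc} gives
\[
\sum_{s\leqslant t}w_s\big[\ell_s(z^k_s)-\ell_s(u)\big]\leqslant\sum_{s\leqslant t}\frac{4w_s}{n^k_s}\leqslant4\sum_{s\leqslant t}\lambda^{t-s}\Big(2^{-k}+\frac1s\Big)\lesssim1.
\]
We average~\eqref{eq:mass} for $j=k$ with the weights $\nu_b$, as in Section~\ref{sec:new}. Since $\sum_b\nu_b\log(2^k\nu_b)\leqslant6V\lesssim1$, we obtain
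\[
R_A(w)\leqslant O(1)+4\sum_b\nu_b\log\frac1{2^ka_{b,k}}+4\sum_sw_sa_s.
\]
With $a_{b,j}=2^j/H_2^2$, the two sums are at most $2\log(4\rho)$ and $2$, which gives the upper bound in~\eqref{eq:alltimes}. With $t=T$ and $a_{b,j}=(k_2-j+1)^{-2}\,2^{-j}e^{-(T-b)/2^j}$, they are at most $2\log(3+\log_2\rho)+2$ and $4$, which gives the upper bound in~\eqref{eq:onetime}.

\end{document}
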